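# A Weyl Law for the Outlying Eigenvalues of Toeplitz Matrices with T. Chan's Circulant Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A_n$ be the $n$-by-$n$ Toeplitz matrix generated by a positive $2\pi$-periodic continuous function $f$, and let $C_n$ be T. Chan's circulant preconditioner. R. Chan and Yeung proved that the number of eigenvalues of $C_n^{-1}A_n$ outside $[1-\epsilon,1+\epsilon]$ is bounded in $n$. If $f$ and its conjugate $\tilde f$ are absolutely continuous, for instance if $f$ is Lipschitz, we give an asymptotic formula for this number that is uniform in $n$. Its maximum over $n$ is $(\Phi+o(1))/\epsilon$, where $\Phi$ is the weak $L^1$ quasinorm of $\tilde f'/f$. For every nonconstant positive continuous $f$, we find the growth exponent of this maximum. We also bound the error reduction after $q$ conjugate gradient steps by $(K_f\,\omega(f;\pi/q))^q$ for all $n$, where $\omega$ is the modulus of continuity, and show that this rate is optimal in the worst case. When $f$ has finitely many power-type zeros of maximal order $\alpha>1$, the number of outliers is asymptotic to an explicit multiple of $n^{1-1/\alpha}$.

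**Abbreviated Title.** Outliers of T. Chan's Preconditioner

## 1 Introduction.

In this paper, we count the outlying eigenvalues that arise when a Toeplitz system $A_nx=b$ is preconditioned by a circulant matrix. Circulant preconditioning goes back to Strang [17]. We study the preconditioner $C_n$ of T. Chan [7], the circulant nearest to $A_n$ in the Frobenius norm.

R. Chan and Yeung [4] showed that for a positive continuous generating function $f$ and any $\epsilon>0$, there are $M$ and $N$ with the following property: when $n>N$, no more than $M$ eigenvalues of $C_n^{-1}A_n$ lie outside $[1-\epsilon,1+\epsilon]$. For Lipschitz $f$ their proof gives $M=O(\epsilon^{-1})$ and $N=O(\epsilon^{-3})$, and hence a bound $O(\epsilon^{-3})$ valid for all $n$.

Later work has mainly changed the class of functions or the preconditioner. Serra [14] extended the theorem to other matrix algebras. Yeung and R. Chan [22] showed that jumps produce logarithmically many outliers, and Tyrtyshnikov [20] obtained clusters with $o(n)$ outliers for square integrable functions. For a zero of order $\alpha$, Tyrtyshnikov [19] gave the bound $O(n^{\alpha/(\alpha+1)})$; see also R. Chan and Ng [2] and Di Benedetto and Serra Capizzano [9]. For Strang's preconditioner, R. Chan and Strang [3] related the limiting outliers to Hankel operators. Convergence rates were derived from polynomial approximation by R. Chan and Yeung [6] and from rational approximation by Trefethen [18]. To our knowledge, neither the best pairs $(M,N)$ in [4] nor the distribution of the eigenvalues inside the cluster has been determined.

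Our main result finds the best pairs to leading order in $1/\epsilon$. Suppose that $f>0$ and that $f$ and $\tilde f$ are absolutely continuous. Put $V=\tilde f'/f$, and let $\mu$ be normalized Lebesgue measure. We prove that, uniformly in $n$, the number of outliers is
$$n\,\mu\{|V|>n\epsilon\},$$
up to a factor $1+o(1)$ in the threshold and an additive error $o(1/\epsilon)$ as $\epsilon\to0$. We call this a Weyl law, since it counts eigenvalues by the measure of a level set. It follows that the least $M=M(\epsilon)$ valid for all $n$ satisfies
$$\lim_{\epsilon\to0}\epsilon M(\epsilon)=\sup_{t>0}\,t\,\mu\{|V|>t\}.$$
The limit is positive for every nonconstant $f$ in this class, even for trigonometric polynomials. If $V$ is bounded, the count drops to $o(1/\epsilon)$ at the threshold $N\sim\|V\|_\infty/\epsilon$.

For arbitrary positive continuous $f$ we do not obtain an asymptotic constant. We do remove the restriction $n>N$ from the estimate of [4], determine the growth exponent of $M(\epsilon)$, and make the superlinear convergence rate explicit.

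The paper is arranged as follows. In §2, we compare Toeplitz and circulant matrices by means of rational functions. In §3, we estimate the spectrum of $A_n-C_n$ for all continuous $f$. In §4, we prove the Weyl law and find the distribution inside the cluster. Zeros are treated in §5 and the conjugate gradient method in §6. Examples are given in §7.

## 2 Comparison of the Spectra of $C_n$ and $A_n$.

Generating functions are real and $2\pi$-periodic, and $\mathcal C_{2\pi}$ denotes the continuous ones. We write $d\mu=d\theta/2\pi$ and take $L^p$ norms with respect to $\mu$. The distance $|t-\theta|$ is measured on the circle, and $\omega(f;\cdot)$ is the modulus of continuity. The letters $K$ and $c$ denote positive constants that may change from line to line.

Let $a_k$ be the Fourier coefficients of $f$, and let $A_n(f)=(a_{i-j})_{0\le i,j<n}$. The first column of $C_n(f)$ has entries
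$$c_k=\frac{(n-k)a_k+ka_{k-n}}{n},\qquad 0\le k<n. \tag{1}$$

We call $\theta_j=2\pi j/n$, $0\le j<n$, the nodes. We write $\theta^{(n)}$ for the node with $\theta\in[\theta^{(n)},\theta^{(n)}+2\pi/n)$. For $x\in\mathbb C^n$ put $p_x(\theta)=\sum_l x_le^{il\theta}$. Then
$$x^*A_n(f)x=\int f|p_x|^2d\mu,\qquad x^*D_n(g)x=\frac1n\sum_j g(\theta_j)|p_x(\theta_j)|^2, \tag{2}$$
where the second identity defines the circulant $D_n(g)$ with eigenvalues $g(\theta_j)$.

As observed by R. Chan and Yeung [5], $C_n(f)=D_n(\sigma_nf)$, where
$$\sigma_nf(\theta)=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)a_ke^{ik\theta}$$
is the Fejér mean. At a node,
$$\sigma_nf(\theta_j)=\int f(t)\,\frac{1-\cos nt}{2n\sin^2((t-\theta_j)/2)}\,d\mu(t). \tag{3}$$
The kernel in (3) is nonnegative, has integral one, and is at most $\min\{n,\ \pi^2/(n|t-\theta_j|^2)\}$. Thus the spectra of $A_n(f)$ and $C_n(f)$ lie in $[f_{\min},f_{\max}]$. Both matrices are positive definite if $f>0$ almost everywhere.

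Let $\mathcal R_k$ be the set of quotients $u/v$ of real trigonometric polynomials of degree at most $k$ with $v>0$. Sums and products of elements of $\mathcal R_k$ and $\mathcal R_l$ lie in $\mathcal R_{k+l}$. It is known that rational generating functions lead to corrections of low rank; see Trefethen [18] and Ku and Kuo [11]. We need the following form of this fact.

**Lemma 1** *Let $r\in\mathcal R_k$. For every $n$, the quadratic forms of $A_n(r)$ and $D_n(r)$ agree on a subspace of codimension at most $k$. In particular, $\operatorname{rank}(A_n(r)-D_n(r))\le2k$.*

**Proof:** We may assume $n>k$. Write $r=u/v$. By the Fejér–Riesz theorem, $v=|w|^2$ for a polynomial $w$ in $e^{i\theta}$ of degree at most $k$. The vectors $x$ with $p_x=wy$, where $y$ is a polynomial in $e^{i\theta}$ of degree at most $n-1-k$, form a subspace of dimension $n-k$.

For these vectors, $r|p_x|^2=u|y|^2$ is a trigonometric polynomial of degree less than $n$. Its integral therefore equals its mean over the nodes, and (2) gives the first assertion. A Hermitian form that vanishes on a subspace of codimension $k$ has at most $k$ eigenvalues of each sign. $\square$

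For a function $g$, we write $\#\{g>t\}$ for the number of nodes at which $g>t$, and similarly for other inequalities.

**Lemma 2** *Let $r_-\le f\le r_+$ with $r_\pm\in\mathcal R_k$, and let $g$ be a real function on the nodes. The number of positive eigenvalues of $A_n(f)-D_n(g)$ lies between $\#\{r_->g\}-k$ and $\#\{r_+>g\}+k$.*

**Proof:** Take a subspace on which $A_n(f)-D_n(g)$ is positive definite, and intersect it with the subspace of Lemma 1 for $r_+$. The dimension drops by at most $k$. Since $A_n(f)\le A_n(r_+)$, the form of $D_n(r_+-g)$ is positive definite on the intersection. This gives the upper bound.

For the lower bound, start from a subspace on which $D_n(r_--g)$ is positive definite. Intersect it with the subspace of Lemma 1 for $r_-$, and use $A_n(r_-)\le A_n(f)$. $\square$

Suppose that $f>0$ almost everywhere, and let $\lambda$ run through the eigenvalues of $C_n^{-1}(f)A_n(f)$, counted with multiplicity. Apply Lemma 2 with $g=t\sigma_nf$, and then to $-f$ and $-g$. By Sylvester's law of inertia,
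$$\#\Big\{\frac{r_-}{\sigma_nf}>t\Big\}-k\le\#\{\lambda>t\}\le\#\Big\{\frac{r_+}{\sigma_nf}>t\Big\}+k, \tag{4}$$
$$\#\Big\{\frac{r_+}{\sigma_nf}<t\Big\}-k\le\#\{\lambda<t\}\le\#\Big\{\frac{r_-}{\sigma_nf}<t\Big\}+k. \tag{5}$$

Let $\rho_k(f)$ be the uniform distance from $f$ to $\mathcal R_k$. If $\rho_k(f)<\delta$, then adding $\pm\delta$ to an approximant gives $r_\pm\in\mathcal R_k$ with
$$f-2\delta\le r_-\le f\le r_+\le f+2\delta. \tag{6}$$

We denote by $\mathcal S$ the class of $f\in\mathcal C_{2\pi}$ for which both $f$ and $\tilde f$ are absolutely continuous. For such $f$ we put
$$\Lambda f=\tilde f'\sim\sum_k|k|a_ke^{ik\theta}.$$
By the theorem of M. Riesz, $\mathcal S$ contains every absolutely continuous $f$ with $f'\in L^p$ for some $p>1$.

**Lemma 3** *If $f\in\mathcal S$, then $\rho_k(f)=o(1/k)$.*

**Proof:** Pekarskii [12] proved the following. If $\varphi$ is analytic in the unit disk and $\varphi'$ is in the Hardy space $H^1$, then $\varphi$ can be approximated uniformly on the closed disk by rational functions of degree at most $k$ with error at most $K\|\varphi'\|_{H^1}/k$. The constant $K$ is absolute.

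Take $\varphi(z)=\sum_{l\ge1}a_lz^l$. Then $f=a_0+2\operatorname{Re}\varphi$ and $2z\varphi'=\Lambda f-if'$ on the circle, so $\varphi'\in H^1$. The real part of a rational function of degree at most $k$ without poles on the circle belongs to $\mathcal R_k$. Given $\delta>0$, choose a polynomial $\psi$, of degree $m$ say, with $\|\varphi'-\psi'\|_{H^1}\le\delta$. Applying the theorem to $\varphi-\psi$ gives $\rho_{k+m}(f)\le2K\delta/k$. $\square$

The next lemma is a sampled version of the classical saturation formula for Fejér means; see Butzer and Nessel [1].

**Lemma 4** *If $f\in\mathcal S$, then the step functions $\theta\mapsto n(f-\sigma_nf)(\theta^{(n)})$ converge to $\Lambda f$ in $L^1$.*

**Proof:** Put $u=\Lambda f$. Comparing Fourier coefficients gives
$$\sigma_{l+1}f-\sigma_lf=\frac{\sigma_{l+1}u}{l}-\frac{\sigma_lu}{l+1}.$$
Summing over $l\ge n$, we get
$$f-\sigma_nf=-\frac{\sigma_nu}{n+1}+\sum_{l>n}\frac{2\,\sigma_lu}{l^2-1}.$$
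The coefficients on the right have sum $1/n$ and absolute sum at most $3/n$. Hence
$$\|n(f-\sigma_nf)-u\|_1\le3\sup_{l\ge n}\|\sigma_lu-u\|_1\to0.$$
Replacing $\theta$ by $\theta^{(n)}$ changes $n(f-\sigma_nf)$ in $L^1$ by at most the total variation of $f-\sigma_nf$. This variation is $2\pi\|f'-\sigma_nf'\|_1$, which tends to zero. $\square$

## 3 The Spectrum of $A_n(f)-C_n(f)$ for All $n$.

Write $\Delta_n=A_n(f)-C_n(f)$. As in [4], we start from Jackson's theorem. The term that is estimated there in the spectral norm will be estimated here in the Frobenius norm. This removes the condition on $n$.

**Theorem 1** *Let $f\in\mathcal C_{2\pi}$. For all $n,k\ge1$, at most $3k$ eigenvalues of $\Delta_n$ exceed $3\omega(f;\pi/k)$ in absolute value.*

**Proof:** Put $\omega=\omega(f;\pi/k)$. We may assume $\omega>0$ and $n>3k$. By Jackson's theorem in the form given in Cheney [8, p. 144], there is a real trigonometric polynomial $p$ of degree less than $k$ with $\|f-p\|_\infty\le\omega$. Hence $\|p(\cdot+\pi/k)-p\|_2\le3\omega$. Since $|e^{il\pi/k}-1|\ge2|l|/k$ for $|l|\le k$, Parseval's identity gives $\|\Lambda p\|_2\le3k\omega/2$.

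Now $p-\sigma_np=\Lambda p/n$, and $(\Lambda p)^2$ has degree less than $n$. Therefore
$$\sum_j(p-\sigma_np)^2(\theta_j)=\frac{\|\Lambda p\|_2^2}{n}\le\frac{9k^2\omega^2}{4n}<k\omega^2.$$
So $D_n(p-\sigma_np)$ is the sum of a matrix of norm at most $\omega$ and a matrix of rank at most $k$. In the decomposition
$$\Delta_n=[A_n(f-p)-C_n(f-p)]+D_n(p-\sigma_np)+[A_n(p)-D_n(p)],$$
the first bracket has norm at most $2\omega$. The last has rank at most $2k$ by Lemma 1. Thus $\Delta_n$ is within $3\omega$ of a matrix of rank at most $3k$. $\square$

We next give bounds from both sides. Let $s_1(X)\ge s_2(X)\ge\cdots$ be the singular values of $X$, continued by zeros, and put $d_k=\sup_ns_k(\Delta_n)$. Let $\Gamma=(a_{i+j+1})_{i,j\ge0}$ be the Hankel operator of $f$, which is compact for $f\in\mathcal C_{2\pi}$. The lower bound below uses the corner blocks in the manner of R. Chan and Strang [3].

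**Theorem 2** *Let $f\in\mathcal C_{2\pi}$. For all $k\ge1$,*
$$s_k(\Gamma)\le d_{2k}\le\frac2k\sum_{j=1}^ks_j(\Gamma).$$

**Proof:** Let $Z$ be the cyclic shift. By (1),
$$\Delta_n=\frac1n\sum_{l=1}^{n-1}(A_n-Z^lA_nZ^{-l}).$$
Split the indices into $[0,l)$ and $[l,n)$. The $l$-th summand has zero diagonal blocks, and its lower off-diagonal block $X$ has entries $a_{i-j}-a_{i-j-n}$. The matrix $(a_{i-j})$ becomes a section of $\Gamma$ when its columns are reversed. The matrix $(a_{i-j-n})$ becomes a section of $\overline\Gamma$ when its rows are reversed.

The sum of the $k$ largest singular values is a norm, so $\sum_{j\le k}s_j(X)\le2\sum_{j\le k}s_j(\Gamma)$. The nonzero singular values of the summand are those of $X$, each taken twice. Averaging over $l$ gives
$$2k\,s_{2k}(\Delta_n)\le\sum_{j\le2k}s_j(\Delta_n)\le4\sum_{j\le k}s_j(\Gamma).$$

For the lower bound, note that the $m$-th subdiagonal of $\Delta_n$ equals $m(a_m-a_{m-n})/n$. Fix $L$, and compress $\Delta_n$ to the first $L$ coordinates and the last $L$ coordinates, the latter in reverse order. By the Riemann–Lebesgue lemma, the compression converges as $n\to\infty$ to
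$$-\begin{pmatrix}0&\Gamma_L\\ \overline{\Gamma}_L&0\end{pmatrix},$$
where $\Gamma_L$ is the leading $L$-by-$L$ section of $\Gamma$. Hence $d_{2k}\ge s_k(\Gamma_L)$. Now let $L\to\infty$. $\square$

## 4 The Spectrum of $C_n^{-1}(f)A_n(f)$.

For positive $f$ we define
$$\nu_n^\pm(\epsilon)=\#\{\pm(\lambda-1)>\epsilon\},\qquad M(\epsilon,N)=\sup_{n>N}\big(\nu_n^+(\epsilon)+\nu_n^-(\epsilon)\big),$$
and $M(\epsilon)=M(\epsilon,0)$. Thus $M(\epsilon,N)$ is the least $M$ that can be paired with $N$ in the result of [4]. Our main theorem is the following.

**Theorem 3** *Let $f\in\mathcal S$ be positive, and let $V=\Lambda f/f$. For every $\eta\in(0,1)$ there is an $\epsilon_0>0$ such that, for all $0<\epsilon<\epsilon_0$ and all $n\ge1$,*
$$n\,\mu\{\pm V>(1+\eta)n\epsilon\}-\frac\eta\epsilon\ \le\ \nu_n^\pm(\epsilon)\ \le\ n\,\mu\{\pm V>(1-\eta)n\epsilon\}+\frac\eta\epsilon. \tag{7}$$
*For any $f\in\mathcal S$, positive or not, the same bounds with $\Lambda f$ in place of $V$ hold for the number of eigenvalues of $\pm\Delta_n$ that exceed $\epsilon$.*

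**Proof:** Define
$$V_n(\theta)=n\Big(\frac{f}{\sigma_nf}-1\Big)(\theta^{(n)}).$$
Since $\sigma_nf(\theta^{(n)})\to f(\theta)$ uniformly, Lemma 4 shows that $V_n\to V$ in $L^1$. Choose $n_0$ so that $\|V_n-V\|_1\le\eta^2/4$ for $n>n_0$. For $n\le n_0$, both inequalities in (7) are trivial once $\eta/\epsilon\ge n_0$. So let $n>n_0$. Markov's inequality gives
$$n\,\mu\{|V_n-V|>\tfrac12\eta n\epsilon\}\le\frac{2\|V_n-V\|_1}{\eta\epsilon}\le\frac{\eta}{2\epsilon}. \tag{8}$$

Let $k=\lfloor\eta/(2\epsilon)\rfloor$. By Lemma 3, $\rho_k(f)<\eta\epsilon f_{\min}/4$ for all small $\epsilon$. This condition does not involve $n$. Since $\sigma_nf\ge f_{\min}$, the functions in (6) satisfy $|r_\pm-f|/\sigma_nf\le\eta\epsilon/2$.

Each node corresponds to an arc of measure $1/n$ on which $V_n$ is constant. Hence (4) with $t=1+\epsilon$ and (5) with $t=1-\epsilon$ give
$$n\,\mu\{\pm V_n>(1+\tfrac\eta2)n\epsilon\}-k\le\nu_n^\pm(\epsilon)\le n\,\mu\{\pm V_n>(1-\tfrac\eta2)n\epsilon\}+k.$$
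Together with (8), this proves (7).

For $\Delta_n$, take $V_n(\theta)=n(f-\sigma_nf)(\theta^{(n)})$ and require $\rho_k(f)<\eta\epsilon/4$. Apply Lemma 2 to $\pm f$ with $g=\pm\sigma_nf+\epsilon$. The rest of the argument is unchanged. $\square$

**Corollary 1** *Let $f\in\mathcal S$ be positive, and put $\Phi(s)=\sup_{t>s}t\,\mu\{|V|>t\}$. If $s=0$, or if $s>0$ and $\mu\{|V|=s\}=0$, then*
$$\lim_{\epsilon\to0}\epsilon\,M(\epsilon,s/\epsilon)=\Phi(s).$$
*In particular, $\epsilon M(\epsilon)\to\Phi(0)\le\|V\|_1$, and $\Phi(0)>0$ unless $f$ is constant. Moreover, $M(\epsilon,s/\epsilon)=o(1/\epsilon)$ holds for $s>\|V\|_\infty$ and fails for $0\le s<\|V\|_\infty$.*

**Proof:** Let $s\ge0$ and $t>s$, and take $n=\lceil t/\epsilon\rceil$ in (7). This gives
$$\liminf_{\epsilon\to0}\epsilon M(\epsilon,s/\epsilon)\ge t\,\mu\{|V|>(1+2\eta)t\}-2\eta.$$
Letting $\eta\to0$ and varying $t$, we see that the lower limit is at least $\Phi(s)$ for every $s\ge0$.

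The upper bound in (7) shows that the upper limit is at most $\Phi((1-\eta)s)/(1-\eta)+2\eta$. Also
$$\Phi((1-\eta)s)\le\max\big\{\Phi(s),\ s\,\mu\{|V|>(1-\eta)s\}\big\}.$$
Under the hypothesis on $s$, the second entry tends to $s\,\mu\{|V|>s\}\le\Phi(s)$ as $\eta\to0$. This proves the limit formula. The other assertions follow because $\Phi(s)>0$ exactly when $s<\|V\|_\infty$, and $\Lambda f=0$ only for constant $f$. $\square$

Combined with Theorem 2, this determines the growth exponent of $M(\epsilon)$ throughout the class considered in [4]. We write $B_p^{1/p}$ for the Besov class $B_{p,p}^{1/p}$.

**Corollary 2** *Let $f\in\mathcal C_{2\pi}$ be positive and nonconstant, and let $p>0$. Then $\int_0^1\epsilon^{p-1}M(\epsilon)\,d\epsilon<\infty$ if and only if $p>1$ and $f\in B_p^{1/p}$. Consequently, with $\inf\emptyset=\infty$,*
$$\limsup_{\epsilon\to0}\frac{\log M(\epsilon)}{\log(1/\epsilon)}=\inf\{p>1: f\in B_p^{1/p}\}.$$

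**Proof:** The numbers $|\lambda-1|$ are the singular values of $C_n^{-1/2}\Delta_nC_n^{-1/2}$. So the $k$-th largest of them lies between $s_k(\Delta_n)/f_{\max}$ and $s_k(\Delta_n)/f_{\min}$. Hence
$$\#\{k:d_k>f_{\max}\epsilon\}\le M(\epsilon)\le\#\{k:d_k>f_{\min}\epsilon\},$$
and the integral is finite exactly when $\sum d_k^p<\infty$.

For $p>1$, Theorem 2 and Hardy's inequality show that this is equivalent to $\sum s_k(\Gamma)^p<\infty$. By Peller's theorem [13, Chapter 6], the latter holds if and only if $f\in B_p^{1/p}$.

Suppose that the integral is finite for some $p\le1$. Then $\Gamma$ is of trace class by Theorem 2. By the case $p=1$ of Peller's theorem, the function $\varphi(z)=\sum_{l\ge1}a_lz^l$ has $\varphi''$ integrable over the disk. Thus $\varphi'\in H^1$ and $f\in\mathcal S$. Corollary 1 now gives $M(\epsilon)\ge c/\epsilon$ for small $\epsilon$, a contradiction.

The last formula follows because $M$ is monotone. $\square$

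When $n\epsilon$ is fixed, the leading term in (7) remains correct under much weaker assumptions, which allow zeros and jumps. We extend the definition of $\Lambda$ by
$$\Lambda f(\theta)=\text{p.v.}\int\frac{f(\theta)-f(t)}{2\sin^2((t-\theta)/2)}\,d\mu(t). \tag{9}$$
For $f\in\mathcal S$ the two definitions agree almost everywhere. This is seen by integrating by parts in the singular integral for the conjugate function of $f'$.

**Theorem 4** *Let $f$ be bounded, positive almost everywhere and differentiable almost everywhere. Then (9) exists almost everywhere. With $V=\Lambda f/f$, we have*
$$\lim_{n\to\infty}\frac1n\,\#\Big\{\lambda>1+\frac sn\Big\}=\mu\{V>s\}$$
*for every real $s$ with $\mu\{V=s\}=0$.*

**Proof:** Let $G$ be the set of $\theta$ such that $|f(t)-f(\theta)|\le L|t-\theta|$ for all $t$. This set is closed. Since $f$ is bounded and differentiable almost everywhere, $\mu(G)\to1$ as $L\to\infty$. Fix a large $L$, and put
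$$g_+(t)=\inf_{\theta\in G}\big(f(\theta)+L|t-\theta|\big),\qquad g_-(t)=\sup_{\theta\in G}\big(f(\theta)-L|t-\theta|\big).$$
These functions are Lipschitz. They satisfy $g_-\le f\le g_+$ and $g_+-g_-\le2L\delta$, where $\delta(t)=\operatorname{dist}(t,G)$. Thus $b=f-g_-$ satisfies $0\le b\le2L\delta$.

For almost every $\theta\in G$ we have
$$\delta(t)=o(|t-\theta|)\quad(t\to\theta),\qquad\int\frac{\delta(t)}{|t-\theta|^2}\,d\mu(t)<\infty. \tag{10}$$
The first relation holds at points of density, and the second is a theorem of Marcinkiewicz; see Stein [16, Chapter I, §2]. At such a point the integral defining $\Lambda b(\theta)$ converges absolutely. Hence $\Lambda f=\Lambda g_-+\Lambda b$ exists almost everywhere on $G$.

Fix $\theta$ as in (10), and express $n\sigma_nb(\theta^{(n)})$ by (3). Since $|\theta-\theta^{(n)}|\le2\pi/n$, the kernel multiplied by $n$ is at most $16\pi^2|t-\theta|^{-2}$. By (10), a small arc around $\theta$ therefore makes a small contribution, uniformly in $n$. Outside this arc we apply the Riemann–Lebesgue lemma to the term containing $\cos nt$. We obtain
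$$n\sigma_nb(\theta^{(n)})\to-\Lambda b(\theta). \tag{11}$$

By Lemma 3 and (6), there are $k=k_n=o(n)$ and $r_\pm\in\mathcal R_k$ such that $r_-\le g_-$, $r_+\ge g_+$ and $\|r_\pm-g_\pm\|_\infty=o(1/n)$. Evaluate
$$n(r_\pm-\sigma_nf)=n(r_\pm-g_-)+n(g_--\sigma_ng_-)-n\sigma_nb$$
at $\theta^{(n)}$. By (10), Lemma 4 and (11), the three terms converge in measure on $G$ to $0$, $\Lambda g_-$ and $\Lambda b$ respectively.

Also $\sigma_nf(\theta^{(n)})\to f(\theta)$ for $\theta\in G$, since $f$ is bounded and is continuous at $\theta$. Hence $n(r_\pm/\sigma_nf-1)(\theta^{(n)})\to V$ in measure on $G$. By (4), every limit point of $n^{-1}\#\{\lambda>1+s/n\}$ is within $1-\mu(G)$ of $\mu\{V>s\}$. Now let $L\to\infty$. $\square$

## 5 Generating Functions with Zeros.

In this section
$$f(\theta)=h(\theta)\prod_{i=1}^m\Big|2\sin\frac{\theta-\tau_i}2\Big|^{\alpha_i}, \tag{12}$$
where $h\in\mathcal C_{2\pi}$ is positive, the $\tau_i$ are distinct, and $\alpha_i>0$. For those $i$ with $\alpha_i>1$, put
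$$\gamma_i=\lim_{\theta\to\tau_i}\frac{f(\theta)}{|\theta-\tau_i|^{\alpha_i}},\qquad\beta_i=-\Lambda f(\tau_i)=\int\frac{f(t)}{2\sin^2((t-\tau_i)/2)}\,d\mu(t).$$
Both numbers are finite and positive. The next theorem replaces the bound $O(n^{\alpha/(\alpha+1)})$ by an asymptotic formula of lower order.

**Theorem 5** *Let $f$ be given by (12) with $\alpha=\max_i\alpha_i>1$. For each fixed $s>1$, we have $\#\{\lambda>s\}=O(\log^2n)$. For each fixed $0<s<1$,*
$$\lim_{n\to\infty}\frac{\#\{\lambda<s\}}{n^{1-1/\alpha}}=\frac1\pi\Big(\frac s{1-s}\Big)^{1/\alpha}\sum_{i:\,\alpha_i=\alpha}\Big(\frac{\beta_i}{\gamma_i}\Big)^{1/\alpha}. \tag{13}$$

**Proof:** We first reduce the problem to counting nodes. For $a>0$, the function $x^a$ has rational approximants of degree $k$ on $[0,1]$ with uniform error $O(e^{-c\sqrt k})$; see Stahl [15]. Substituting $x=\sin^2((\theta-\tau_i)/2)$ and multiplying, we find $r\in\mathcal R_k$ with $k=O(\log^2n)$ and $\|f/h-r\|_\infty\le n^{-2}$.

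Given $\delta>0$, fix a trigonometric polynomial $p$ with $h\le p\le(1+\delta)h$. Put $r_+=p(r+n^{-2})$ and $r_-=p(r-n^{-2})/(1+\delta)$. These functions have degree $O(\log^2n)$, and
$$\frac f{1+\delta}-Kn^{-2}\le r_-\le f\le r_+\le(1+\delta)f+Kn^{-2}.$$
By (3) and the Riemann–Lebesgue lemma, for large $n$,
$$\sigma_nf(\theta_j)\ge\frac1{2n}\int f(t)(1-\cos nt)\,d\mu(t)\ge\frac cn.$$
So the terms $Kn^{-2}$ contribute only $O(1/n)$ to the ratios in (4) and (5). Since $\delta$ is arbitrary and the right side of (13) is continuous in $s$, it suffices to prove both assertions with $\lambda$ replaced by the values of $f/\sigma_nf$ at the nodes.

Discard the $O(\log^2n)$ nodes within $(\log^2n)/n$ of a zero. Let $\theta$ be any other node, let $\tau_i$ be a nearest zero, and put $d=|\theta-\tau_i|$. Then $f(\theta)\ge cd^{\alpha_i}$, and $f(t)\le K|t-\tau_i|^{\alpha_i}$ for all $t$. Split the integral (3) at $|t-\theta|=d/2$.

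On the inner part, $f(t)/f(\theta)$ is uniformly bounded. It equals $1+o(1)$ for $|t-\theta|\le(\log n)/n$, and the kernel has mass $O(1/\log n)$ outside that arc. Denoting the outer part of the integral by $T(\theta)\ge0$, we obtain
$$\frac{\sigma_nf(\theta)}{f(\theta)}=1+\frac{T(\theta)}{f(\theta)}+o(1), \tag{14}$$
uniformly over the remaining nodes. This proves the assertion for $s>1$.

On the outer part, $|t-\tau_i|\le3|t-\theta|$. Hence the integrand of $nT(\theta)$ is at most $K|t-\theta|^{\alpha_i-2}$. If $\alpha_i\le1$, this gives $nT(\theta)\le Kd^{\alpha_i-1}\log n$, so that $T(\theta)/f(\theta)=O(1/\log n)$. If $\alpha_i>1$, the majorant is integrable and $nT(\theta)\le K$. In that case a small arc around $\tau_i$ contributes uniformly little, and the Riemann–Lebesgue lemma outside the arc shows that $nT(\theta)\to\beta_i$ as $n\to\infty$ and $d\to0$.

Let $0<s<1$ and let $n$ be large. By (14), the inequality $f(\theta)/\sigma_nf(\theta)<s$ forces $\alpha_i>1$ and $d=O(n^{-1/\alpha_i})$. In that range
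$$\frac{T(\theta)}{f(\theta)}=(1+o(1))\frac{\beta_i}{n\gamma_id^{\alpha_i}},$$
and the inequality becomes
$$d<(1+o(1))\Big(\frac{s\beta_i}{(1-s)\gamma_in}\Big)^{1/\alpha_i}.$$
An arc of radius $R$ contains $nR/\pi+O(1)$ nodes. Summing over $i$ gives (13). $\square$

## 6 The Rate of Convergence.

We return to positive $f\in\mathcal C_{2\pi}$. Let $E_{q,n}$ be the largest possible ratio $\|e_q\|_{A_n}/\|e_0\|_{A_n}$, where $e_q$ is the error after $q$ preconditioned conjugate gradient steps in exact arithmetic. By Greenbaum [10],
$$E_{q,n}=\min_{\deg p\le q,\ p(0)=1}\ \max_\lambda|p(\lambda)|. \tag{15}$$
Thus $E_q(f)=\sup_nE_{q,n}$ is the best error bound that is independent of $n$. We bound it from below by finding well separated eigenvalues.

**Lemma 5** *Let $J\subset(0,2]$ be a closed interval of length $\ell$. If each closed subinterval of length $\ell/(2q+1)$ contains an eigenvalue of $C_n^{-1}A_n$, then $E_{q,n}\ge(\ell/33)^q$.*

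**Proof:** Divide $J$ into $2q+1$ pieces of length $g=\ell/(2q+1)$, and choose eigenvalues $x_0<\dots<x_q$ in alternate pieces. Then $|x_i-x_l|\ge g|i-l|$. If $\deg p\le q$ and $p(0)=1$, Lagrange interpolation gives
$$1\le\max_i|p(x_i)|\sum_{i=0}^q\frac{2^q}{g^q\,i!\,(q-i)!}=\max_i|p(x_i)|\,\frac{(4/g)^q}{q!}.$$
Now use $q!\ge(q/e)^q$, $qg\ge\ell/3$ and $12e<33$. $\square$

**Theorem 6**

*(a) For every positive $f\in\mathcal C_{2\pi}$ and every $q\ge1$,*
$$E_q(f)\le\Big(\frac{200f_{\max}}{f_{\min}^2}\,\omega(f;\pi/q)\Big)^q.$$

*(b) There is an absolute constant $c>0$ with the following property. Let $\Omega$ be increasing and concave on $[0,\pi]$, with $\Omega(0)=0$ and $\Omega(\pi)\le1$. For each $q\ge1$ there is an $f\in\mathcal C_{2\pi}$, depending on $q$, such that $\frac12\le f\le\frac32$, $\omega(f;\cdot)\le\Omega$ and $E_q(f)\ge(c\,\Omega(\pi/q))^q$.*

*(c) If $f$ is positive, nonconstant and infinitely differentiable, then $\log E_q(f)\sim-q\log q$. If moreover $f$ is rational, then $(c/q)^q\le E_q(f)\le(K/q)^q$ for all $q\ge1$, with $c$ and $K$ depending on $f$.*

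**Proof:** (a) We follow the standard method of annihilating the extreme eigenvalues; see Winther [21]. Assume $q<n$, since otherwise $E_{q,n}=0$. Order the eigenvalues so that $|\lambda_j-1|$ is nonincreasing.

For $j\ge4$, apply Theorem 1 with $k=\lfloor(j-1)/3\rfloor\ge j/6$. By the subadditivity of $\omega$,
$$|\lambda_j-1|\le\frac{18\,\omega(f;\pi/j)}{f_{\min}}.$$
This also holds for $j\le3$, because $\|\Delta_n\|_2\le f_{\max}-f_{\min}=\omega(f;\pi)$.

In (15), take $p(x)=\prod_{j\le q}(1-x/\lambda_j)$. We have $\lambda_j\ge f_{\min}/f_{\max}$, and $|\lambda_j-\lambda_i|\le2|\lambda_j-1|$ for $i>j$. Since $\omega(f;\pi/j)\le(2q/j)\,\omega(f;\pi/q)$ for $j\le q$, we get
$$E_{q,n}\le\prod_{j=1}^q\frac{36f_{\max}}{f_{\min}^2}\,\omega(f;\pi/j)\le\Big(\frac{72f_{\max}}{f_{\min}^2}\,\omega(f;\pi/q)\Big)^q\frac{q^q}{q!}.$$
The claim follows from $72e<200$.

(b) Let $L\ge2$ be an integer, and put
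$$\eta=\tfrac14\Omega(1/L),\qquad f(\theta)=1+2\eta\cos\theta\,\sin L\theta,\qquad n=2L.$$
Then $\frac12\le f\le\frac32$. By concavity, $\omega(f;\delta)\le4\eta\min\{1,L\delta\}\le\Omega(\delta)$.

Apart from $a_0=1$, the only nonzero Fourier coefficients are $a_{L\pm1}=-i\eta/2$ and $a_{-(L\pm1)}=i\eta/2$. By (1), $c_{L\pm1}=\pm i\eta/(2L)$, and so $\|C_n-I\|_2\le\eta/L$. By the minimax principle, the ordered eigenvalues of $C_n^{-1}A_n$ and of $A_n$ differ by at most $2\eta/L$.

Up to a Hermitian matrix of rank four, which comes from the corners of the diagonal blocks, $A_n$ equals
$$\begin{pmatrix}I&i\eta T\\-i\eta T&I\end{pmatrix},\qquad T=A_L(\cos\theta).$$
The eigenvalues of this matrix are $1\pm\eta\cos(j\pi/(L+1))$, $1\le j\le L$. They leave no gap longer than $\pi\eta/L$ in $[1-\eta,1+\eta]$. By interlacing, there is an absolute integer constant $K_0$ such that every subinterval of $J=[1-\eta/2,1+\eta/2]$ of length $K_0\eta/L$ contains an eigenvalue of $C_n^{-1}A_n$.

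Take $L=3K_0q$. Lemma 5 gives $E_q(f)\ge(\eta/33)^q$, and concavity gives $\eta\ge\Omega(\pi/q)/(12\pi K_0)$.

(c) The upper bounds follow from (a). The function $V=\Lambda f/f$ is smooth. It is not constant, for otherwise $\int fV\,d\mu=0$ would force $\Lambda f=0$.

The rapid decay of the Fourier coefficients gives $\sigma_nf=f-\Lambda f/n+O(n^{-2})$ uniformly. Let $k=k_n\ge1$ be the least integer with $\rho_k(f)<n^{-2}$. The functions in (6) then satisfy
$$\frac{r_\pm}{\sigma_nf}=1+\frac Vn+O(n^{-2}).$$
Applying (4) at two points $t<t'$ and subtracting, we get
$$\#\{t<\lambda\le t'\}\ge\#\Big\{t+Kn^{-2}<1+\frac Vn\le t'-Kn^{-2}\Big\}-2k.$$
The values of $1+V/n$ at the nodes leave gaps of length $O(n^{-2})$ in $J=[1+V_{\min}/n,\ 1+V_{\max}/n]$. Hence, for a suitable $K_1$, every subinterval of $J$ of length $K_1k/n^2$ contains an eigenvalue. By Lemma 5, there is a $K_2$ such that
$$E_{q,n}\ge(c/n)^q\qquad\text{whenever } n\ge K_2k_nq.$$
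If $f$ is rational, then $k_n$ is bounded and we may take $n=O(q)$. For smooth $f$, polynomial approximation gives $k_n=O(n^\delta)$ for every $\delta\in(0,1)$, and we may take $n=O(q^{1/(1-\delta)})$. Letting $\delta\to0$ completes the proof. $\square$

The lower bounds in Theorem 6 concern estimates that are uniform in $n$. They are obtained with $n$ of order $q$ or slightly larger, and they do not exclude faster convergence when $q$ is fixed and $n\to\infty$.

## 7 Examples.

We first take $a_k=r^{|k|}$ with $0<r<1$, so that $f(\theta)=(1-r^2)/(1-2r\cos\theta+r^2)$. Here $\Lambda f=r\,\partial f/\partial r$, and therefore
$$V=f-\frac{1+r^2}{1-r^2},\qquad\|V\|_\infty=\frac{2r}{1-r^2}.$$
By Theorem 4, the eigenvalues of $n(C_n^{-1}A_n-I)$ are distributed as $f$ shifted by a constant. So the magnified cluster reproduces the spectral distribution of $A_n$ itself. By Corollary 1, the number of outliers falls from order $1/\epsilon$ to $o(1/\epsilon)$ at $N\sim2r/((1-r^2)\epsilon)$.

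Next we take the Hardy–Littlewood series used in the experiments of [4]. It has $a_k=e^{ik\log k}/k$ for $k\ge1$, and we choose $a_0$ so that $f>0$. This function is Hölder continuous of order $1/2$; see Zygmund [23, Chapter V, §4]. Theorems 1 and 6 give
$$M(\epsilon)=O(\epsilon^{-2}),\qquad E_q(f)\le(K/\sqrt q)^q.$$
Since $\sum k|a_k|^2=\infty$, the function is not in $B_2^{1/2}$. By Corollary 2, the exponent $2$ in the bound for $M(\epsilon)$ cannot be lowered.

Finally, the second difference matrix is generated by $f(\theta)=2-2\cos\theta$. In Theorem 5 we have $\alpha=2$, $\gamma_1=1$ and $\beta_1=2$. Hence for fixed $0<\epsilon<1$, the number of eigenvalues of $C_n^{-1}A_n$ outside $[1-\epsilon,1+\epsilon]$ is asymptotic to
$$\frac1\pi\sqrt{\frac{2n(1-\epsilon)}{\epsilon}}.$$
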